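\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\title{Sharp thresholds for non-negative unbiased variance estimation under the Midzuno sampling scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Under Midzuno sampling with probabilities proportional to size, the ratio estimator is exactly unbiased. We study when its variance has an estimator which is both unbiased and non-negative. For samples of size $n\geq 2$, one exists in every population whose sizes differ by a factor of at most $\kappa$ if and only if $\kappa\leq n(n-1)$. In a population of $N>n$ units, one exists if all first-draw probabilities are at least $1/\{n(N-1)\}$, and this constant is the best possible. The impossibility results cover all estimators, and both thresholds are attained by an explicit quadratic estimator.
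\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent The scheme of \citet{mid:52} and \citet{sen:53} removes the bias of the ratio estimator by drawing the first unit with probability proportional to size. \citet{cha:18} proved that, for sizes bounded above and below and under moment conditions, it is asymptotically equivalent to simple random sampling and the usual linearization variance estimator remains consistent. Since the purpose of the scheme is exact unbiasedness, it is natural to ask whether consistency can be improved to exact unbiasedness without producing negative variance estimates. Such estimators have long been sought, see \citet{rao:72,rao:77}, \citet{chau:76}, \citet{rao:vij:77}, \citet{pad:94}, \citet{vij:95} and \citet{pat:12}. The closest work is that of \citet{rao:vij:77}, who found the form which a quadratic solution must take. For samples of size $n=2$, this leaves a single candidate. For any $n$, the two classical estimators of this form can be negative as soon as the sizes may differ by a factor larger than $2$. We are not aware of an earlier sharp threshold for $n\geq 3$. \\

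\noindent We determine how far this improvement can go in terms of the constants in the assumptions of \citet{cha:18}. A non-negative unbiased variance estimator exists whenever the largest size is at most $n(n-1)$ times the smallest. For any larger factor, there is a population in which none exists, quadratic or not. We also obtain, for every $n\geq 2$ and every population size $N>n$, the exact threshold $1/\{n(N-1)\}$ for the smallest first-draw probability. The obstruction concerns a single observation: if one more unit is drawn for variance estimation only, no condition on the sizes is needed. \\

\noindent Section \ref{sec:not} sets the notation and recalls the classical estimators. In Section \ref{sec:cou}, we couple Midzuno samples of consecutive sizes and deduce two unbiased variance estimators. The impossibility result, the matching construction and the thresholds are stated in Section \ref{sec:thr}. Confidence intervals are considered in Section \ref{sec:ci}, and an example is worked out in Section \ref{sec:num}. Section \ref{sec:conc} concludes. All proofs are in the Supplementary Material, which follows the references.

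\section{Notation and assumptions} \label{sec:not}

\noindent Each unit $k$ of the population $U=\{1,\ldots,N\}$ has a known size $x_k>0$ and an unknown value $y_k\in\mathbb{R}$. For a non-empty $A\subset U$, we write $x(A)=\sum_{k\in A}x_k$, $y(A)=\sum_{k\in A}y_k$ and $R_A=y(A)/x(A)$. The parameter is $R=Y/X$, where $Y=y(U)$ and $X=x(U)$. We let $p_k=x_k/X$ and $z_k=y_k-Rx_k$. Unless stated otherwise, the sample size satisfies $2\leq n<N$. The mean size of the units outside a sample $S$ is
\[
 m(S)=\frac{X-x(S)}{N-n}.
\]
Its maximum $m^*$ over all samples is the mean of the $N-n$ largest sizes. The extreme sizes are $x_{\min}$ and $x_{\max}$. We write $A-k$ for $A\setminus\{k\}$. For $|A|\geq 2$, the residuals $z_{k,A}=y_k-R_Ax_k$ sum to zero over $A$, and we put
\begin{equation} \label{eq:LW}
 L(A)=\sum_{k\in A}z_{k,A}^2 \qquad\textrm{and}\qquad W(A)=\sum_{k\in A}\frac{z_{k,A}^2}{x(A)-x_k}.
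\end{equation}

\subsection{Midzuno sampling}

\noindent In the design $MI(n)$, one unit is drawn with probabilities $p_k$, and $n-1$ of the other units are added by simple random sampling. A sample $S$ of size $n$ has probability
\begin{equation} \label{eq:design}
 P(S)=\frac{x(S)}{\binom{N-1}{n-1}X}.
\end{equation}
The estimator $\hat R=R_S$ is unbiased for $R$. \citet{cha:18} writes the ratio estimator with Horvitz-Thompson weights. We use the unweighted totals, since this is the version which is exactly unbiased. Its variance is
\begin{equation} \label{eq:var}
 V_n=V_n(y)=\frac{1}{\binom{N-1}{n-1}X}\sum_{|S|=n}\frac{y(S)^2}{x(S)}-\frac{Y^2}{X^2}.
\end{equation}
Expectation is denoted by $E$ under Midzuno sampling, and by $E_{SI}$ under simple random sampling (SI) of size $n$ without replacement.

\subsection{Variance estimators} \label{ssec:old}

\noindent A variance estimator is any function $v(S,y_S)$ of the sample and of $y_S=(y_k)_{k\in S}$. It may depend on all of $x_1,\ldots,x_N$. It is \emph{non-negative unbiased} (NNU) if, for every $y\in\mathbb{R}^N$,
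\begin{equation} \label{eq:nnu}
 v(S,y_S)\geq 0 \textrm{ for all } S \qquad\textrm{and}\qquad \sum_{|S|=n}P(S)\,v(S,y_S)=V_n(y).
\end{equation}

\noindent With $D_{kl}=x_kx_l(y_k/x_k-y_l/x_l)^2$, the variance may be written as
\[
 V_n=\sum_{k<l}a_{kl}D_{kl}, \qquad a_{kl}=\frac{1}{X^2}\left[1-\frac{n-1}{N-1}E_{SI}\left\{\frac{X}{x(S)}\,\Big|\,k,l\in S\right\}\right].
\]
This leads to the classical unbiased estimators \citep[see][]{rao:vij:77}
\[
 \hat V_a=\sum_{k<l\in S}\frac{a_{kl}D_{kl}}{\pi_{kl}}, \qquad
 \hat V_b=\frac{1}{X\,x(S)}\left\{\frac{N-1}{n-1}-\frac{X}{x(S)}\right\}\sum_{k<l\in S}D_{kl},
\]
where $\pi_{kl}$ is the joint inclusion probability. Suppose that $n$ units have size $1$ and the others have size $\kappa>2$. For two small units, $X^2a_{kl}$ tends to $(2-\kappa)/\{2+(n-2)\kappa\}<0$ as $N\to\infty$. For large $N$, both estimators therefore take negative values on the sample made of the small units.

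\subsection{Assumptions}

\noindent We consider the following assumptions, labelled as in \citet{cha:18}. Only the lower bound in his first assumption is needed.
\begin{itemize}
 \item[H1:] $Np_k\geq c_1>0$ for all $k\in U$.
 \item[H1b:] $0<c_1\leq x_k\leq C_1$ for all $k\in U$.
 \item[H2:] $N^{-1}\sum_{k\in U}y_k^4\leq M$.
 \item[H3b:] $S_z^2=(N-1)^{-1}\sum_{k\in U}z_k^2\geq c_2>0$.
\end{itemize}
The last two are used in Section \ref{sec:ci} only. The results of Sections \ref{sec:cou} and \ref{sec:thr} hold for finite $n$ and $N$.

\section{Coupling procedure} \label{sec:cou}

\noindent Algorithm \ref{algo:1} selects two nested samples. By the definition of the scheme, $S^+$ is a $MI(n+1)$ sample.

\begin{algorithm}[ht]
\begin{enumerate}
 \item Select $S$ by $MI(n)$.
 \item Select one unit $j$ uniformly in $U\setminus S$, and put $S^+=S\cup\{j\}$.
\end{enumerate}
\caption{Coupling of Midzuno samples of sizes $n$ and $n+1$} \label{algo:1}
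\end{algorithm}

\begin{prop} \label{prop1}
For $1\leq n<N$ and any positive sizes,
\begin{equation} \label{eq:plus}
 V_n=E\left\{\frac{N-n}{nX}\,W(S^+)\right\}.
\end{equation}
\end{prop}

\noindent With one additional unit, the variance of $R_S$ can thus always be estimated without bias by a sum of squares. Applying Proposition \ref{prop1} to the sizes $n-1$ and $n$ gives an estimator based on $S$ alone.

\begin{prop} \label{prop2}
For any positive sizes, the estimator
\begin{equation} \label{eq:v0}
 \hat V_0=\frac{N-n}{(n-1)X}\left\{1-\frac{m(S)}{x(S)}\right\}W(S)
\end{equation}
is unbiased for $V_n$. It is NNU if $m^*\leq n\,x_{\min}$, and in particular if (H1b) holds with $C_1/c_1\leq n$.
\end{prop}

\noindent The estimator $\hat V_0$ is non-negative on any sample with $x(S)\geq m(S)$. The corresponding condition for $\hat V_b$ is $x(S)\geq (n-1)\,m(S)$. \\

\noindent The leverage-corrected residuals in $W$ are those of the model-based variance estimator of \citet{roy:78}. Equation \eqref{eq:plus} resembles the jackknife inequality of \citet{efr:81}, with equality. Midzuno sampling is volume sampling with one regressor, and Algorithm \ref{algo:1} read backwards is the deletion step of \citet{der:18}. The variance of this step, which is the case $N=n+1$ of \eqref{eq:plus}, appears in \citet{rhe:26}.

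\section{Non-negative unbiased variance estimation} \label{sec:thr}

\noindent We begin with a necessary condition. No restriction is placed on the form of the estimator, and it is only required to work when $y$ is nearly proportional to $x$.

\begin{theo} \label{theo1}
Suppose that some estimator satisfies \eqref{eq:nnu} for all $y$ in a neighbourhood of $x=(x_1,\ldots,x_N)$. Then for every $A\subset U$, with $J=|S\cap A|$,
\begin{equation} \label{eq:nec}
 \frac{N}{n}\,E_{SI}\left\{J(J-n+1)\frac{X}{x(S)}\right\}\leq |A|\,(|A|-n+1).
\end{equation}
In particular, taking $A=U$,
\begin{equation} \label{eq:harm}
 E_{SI}\left\{\frac{m(S)}{x(S)}\right\}\leq 1.
\end{equation}
\end{theo}

\noindent By \eqref{eq:harm}, if the factor in braces in \eqref{eq:v0} is negative on average over all samples, then no NNU estimator exists. When it is negative on few samples, we may try to raise the estimate on these samples and lower it on others. \\

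\noindent Multiplying $x$ and $y$ by the same positive constant changes neither the design nor $V_n$, so we choose the unit of measurement such that $x_{\min}=1$. If $n=2$ or $m^*\leq n$, let $\hat V_1=\hat V_0$. Otherwise, let
\begin{equation} \label{eq:phi}
 \rho=\frac{m^*-n}{n(n-2)(m^*-1)}, \qquad
 \varphi(t)=\rho\,\frac{t\,\max(n^2-n-1-t,\,0)}{(t+1)(n-1)(n-2)},
\end{equation}
and
\begin{equation} \label{eq:v1}
 \hat V_1=\hat V_0+\frac{N-n}{(n-1)X\,x(S)}\sum_{k\in S}\{m(S)-x_k\}\,\varphi\{x(S-k)\}\,L(S-k).
\end{equation}

\begin{theo} \label{theo2}
The estimator $\hat V_1$ is unbiased for $V_n$. It is NNU if
\begin{equation} \label{eq:suf}
 (x_{\max}-x_{\min})(m^*-n\,x_{\min})\leq n(n-2)\,x_{\min}\,(m^*-x_{\min}).
\end{equation}
\end{theo}

\noindent Theorems \ref{theo1} and \ref{theo2} together give our main result.

\begin{theo} \label{theo3}
Let $2\leq n<N$.
\begin{enumerate}
 \item[(i)] If (H1) holds with $c_1\geq N/\{n(N-1)\}$, then $\hat V_1$ is NNU. For every smaller $c_1>0$, some population of size $N$ satisfies (H1) and has no NNU estimator.
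 \item[(ii)] If (H1b) holds with $C_1/c_1\leq n(n-1)$, then $\hat V_1$ is NNU. If
 \begin{equation} \label{eq:upper}
  C_1/c_1>\min\{(n-1)(N-1),\ \mathrm{e}\,n(n+1)\},
 \end{equation}
 where $\mathrm{e}=\exp(1)$, some population of size $N$ satisfies (H1b) and has no NNU estimator.
\end{enumerate}
In particular, for a given $n$, (H1b) guarantees an NNU estimator in populations of all sizes $N>n$ if and only if $C_1/c_1\leq n(n-1)$.
\end{theo}

\noindent The extremal populations have one large unit. The proof shows that for $x=(1,\ldots,1,\kappa)$ with $\kappa\geq 1$, an NNU estimator exists if and only if $\kappa\leq (n-1)(N-1)$. The second term in \eqref{eq:upper} shows that the threshold for $C_1/c_1$ has order $n^2$ whatever the sampling fraction.

\section{Interval estimation} \label{sec:ci}

\noindent In the asymptotic setting of \citet{cha:18}, the correction in \eqref{eq:v1} vanishes for large $n$. His consistent variance estimator can then be replaced by an NNU one, under the same assumptions.

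\begin{theo} \label{theo4}
Suppose that $n,N\to\infty$ with $n/N\to f\in(0,1)$, and that (H1b), (H2) and (H3b) hold with fixed constants. Then $\hat V_0$ is NNU as soon as $n\geq C_1/c_1$, and under Midzuno sampling
\[
 E\left|\hat V_0/V_n-1\right|\longrightarrow 0 \qquad\textrm{and}\qquad \hat V_0^{-1/2}(\hat R-R)\longrightarrow_{\mathcal L}\mathcal N(0,1).
\]
\end{theo}

\noindent The normal confidence interval based on $\hat V_0$ therefore has the nominal coverage in the limit.

\section{Numerical illustration} \label{sec:num}

\noindent We take $n=3$, $N=4$, $x=(1,1,1,6)$ and $y=(1,0,0,0)$, so that $R=1/9$ and $V_3=1/108$. This population lies on both thresholds of Theorem \ref{theo3}. Table \ref{tab:1} gives the exact values of the four unbiased variance estimators. Only $\hat V_1$ is non-negative on all samples, and it remains so for every $y$. If the size $6$ is replaced by any larger number, every unbiased variance estimator is negative for some sample and some $y$.

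\begin{table}[ht]
\centering
\caption{Exact values of the point estimator and of the variance estimators} \label{tab:1}
\begin{tabular}{|c|c|c|cccc|} \hline
 $S$ & $P(S)$ & $\hat R$ & $\hat V_a$ & $\hat V_b$ & $\hat V_0$ & $\hat V_1$ \\ \hline
 $\{1,2,3\}$ & $1/9$ & $1/3$ & $-1/44$ & $-1/9$ & $-1/54$ & $0$ \\
 $\{1,2,4\}$ & $8/27$ & $1/8$ & $7/352$ & $7/192$ & $11/576$ & $1/64$ \\
 $\{1,3,4\}$ & $8/27$ & $1/8$ & $7/352$ & $7/192$ & $11/576$ & $1/64$ \\
 $\{2,3,4\}$ & $8/27$ & $0$ & $0$ & $0$ & $0$ & $0$ \\ \hline
 Expectation & & $1/9$ & $1/108$ & $1/108$ & $1/108$ & $1/108$ \\ \hline
\end{tabular}
\end{table}

\noindent In the simulation of \citet{cha:18}, the sizes lie between $1$ and $20$ and $n\geq 20$, so $\hat V_0$ is NNU in every case considered there. For this range of sizes, $\hat V_1$ is NNU for all $n\geq 5$, while for $n=4$ some population has no NNU estimator.

\section{Conclusion} \label{sec:conc}

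\noindent Consistent variance estimation under Midzuno sampling can be improved to non-negative unbiased estimation up to two sharp limits: $1/\{n(N-1)\}$ for the smallest first-draw probability and, uniformly in $N$, $n(n-1)$ for the ratio of the extreme sizes. Beyond them, there are populations in which one more observation is both necessary and sufficient. \\

\noindent For a fixed $N>n+1$, Theorem \ref{theo3} locates the threshold for $C_1/c_1$ only within a factor $\mathrm{e}(n+1)/(n-1)$. Its exact dependence on the sampling fraction remains open, as does an explicit necessary and sufficient condition for a general vector of sizes.

\newpage
\appendix
\section{Supplementary Material}

\subsection{Proof of Proposition \ref{prop1}}

\noindent Replacing $y$ by $y-Rx$ changes neither side of \eqref{eq:plus}, so we assume that $Y=0$. Let $F(A)=y(A)^2/x(A)$. For $|A|=n+1$ and $k\in A$, we have $y_k=R_Ax_k+z_{k,A}$ and $y(A-k)=R_A\,x(A-k)-z_{k,A}$. Hence
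\[
 F(A-k)+\frac{y_k^2}{x_k}-F(A)=\frac{z_{k,A}^2}{x(A-k)}+\frac{z_{k,A}^2}{x_k}=\frac{x(A)\,z_{k,A}^2}{x_k\,x(A-k)}.
\]
Multiplying by $x_k$ and summing over $k\in A$ gives
\begin{equation} \label{eq:p1}
 x(A)W(A)=\sum_{k\in A}x_kF(A-k)-\sum_{k\neq l\in A}y_ky_l.
\end{equation}
We sum \eqref{eq:p1} over all $A$ of size $n+1$. Let $Q=\sum_{k\in U}y_k^2$, so that $\sum_{k\neq l\in U}y_ky_l=-Q$. The last term, with its sign, contributes $\binom{N-2}{n-1}Q$. The first contributes
\[
 \sum_{|S|=n}\{X-x(S)\}F(S)=X\sum_{|S|=n}F(S)-\sum_{|S|=n}y(S)^2.
\]
Moreover, with $\binom{N-2}{-1}=0$,
\[
 \sum_{|S|=n}y(S)^2=\left\{\binom{N-1}{n-1}-\binom{N-2}{n-2}\right\}Q=\binom{N-2}{n-1}Q.
\]
The terms in $Q$ cancel, and \eqref{eq:var} yields
\[
 \sum_{|A|=n+1}x(A)W(A)=X\sum_{|S|=n}F(S)=X^2\binom{N-1}{n-1}V_n.
\]
Dividing by $X\binom{N-1}{n}$, we obtain $E\{W(S^+)\}=nXV_n/(N-n)$. \qed

\subsection{Proof of Proposition \ref{prop2}}

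\noindent Let $T\subset S$ be the samples of sizes $n-1$ and $n$ given by Algorithm \ref{algo:1}. The probability of the pair $(T,S)$ is proportional to $x(T)$. For $k\in S$, we therefore have
\[
 \Pr(T=S-k\mid S)=\frac{x(S-k)}{(n-1)x(S)}, \qquad R_{S-k}-R_S=-\frac{z_{k,S}}{x(S-k)}.
\]
Given $S$, the ratio $R_T$ has mean $R_S$ and variance $W(S)/\{(n-1)x(S)\}$. By the law of total variance and Proposition \ref{prop1},
\[
 V_n=V_{n-1}-E\left\{\frac{W(S)}{(n-1)x(S)}\right\}
 =E\left[\frac{W(S)}{(n-1)X}\left\{N-n+1-\frac{X}{x(S)}\right\}\right].
\]
Since $X=x(S)+(N-n)m(S)$, this is $E(\hat V_0)$. If $m^*\leq n\,x_{\min}$, then $m(S)\leq x(S)$ for all $S$, and $\hat V_0\geq 0$. \qed

\subsection{Proof of Theorem \ref{theo1}}

\noindent We average \eqref{eq:nnu} against probability laws which are defined on each set of $n$ units and agree on the overlaps, but need not come from a law on the whole population. Such locally consistent laws underlie the relaxations of \citet{she:90}. For quadratic estimators, the argument is the duality between matrices of bounded factor width \citep{bom:05} and matrices with positive semidefinite principal submatrices of a given order. Test matrices with constant off-diagonal entries are used in that setting by \citet{ble:22}. \\

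\noindent \emph{Step 1: a locally positive matrix.} Write $V_n(y)=y^\top\Omega y$, with $\Omega$ positive semidefinite. Since $V_n(x)=0$, we have $\Omega x=0$. Let $G$ be the symmetric matrix such that
\[
 w^\top Gw=\sum_{k\in A}w_k^2-\frac{1}{n-1}\Big(\sum_{k\in A}w_k\Big)^2, \qquad w\in\mathbb{R}^N.
\]
Suppose that $w\neq 0$ has at most $n$ non-zero entries and that $w^\top x=0$. Then $w$ has entries of both signs, so it has at most $n-1$ entries of each sign. Now $|\sum_{k\in A}w_k|$ is bounded by the sum of the $|w_k|$, $k\in A$, over the entries of one of the two signs. The Cauchy-Schwarz inequality gives $w^\top Gw\geq 0$.

Fix $\varepsilon>0$. On the compact set of unit vectors with at most $n$ non-zero entries, the form $w^\top(G+\varepsilon I_N)w$ is positive in a neighbourhood of $\{w^\top x=0\}$. Outside this neighbourhood, $(w^\top x)^2$ is bounded away from zero. Hence, for $\tau$ large enough, all principal submatrices of order at most $n$ of
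\[
 \Gamma=G+\varepsilon I_N+\tau\,xx^\top
\]
are positive definite. \\

\noindent \emph{Step 2: a linear functional.} For $C\subset U$ with $|C|\leq n$, let $g^C$ be a centred Gaussian vector in $\mathbb{R}^N$ with covariances $\Gamma_{kl}$ for $k,l\in C$, and with zero coordinates outside $C$. We write $\mathbb{E}$ for the Gaussian expectation. For a bounded Borel function $\Psi$ on $\mathbb{R}^N$, put
\[
 \Lambda(\Psi)=\sum_{|D|\leq n}\ \sum_{C\subset D}(-1)^{|D\setminus C|}\,\mathbb{E}\Psi(g^C).
\]
The map $\Lambda$ is linear. Suppose that $\Psi$ depends only on the coordinates in a set $B$ with $|B|\leq n$. Then $\mathbb{E}\Psi(g^C)=\mathbb{E}\Psi(g^{C\cap B})$, so the inner sum vanishes unless $D\subset B$. Inclusion-exclusion gives
\begin{equation} \label{eq:local}
 \Lambda(\Psi)=\mathbb{E}\Psi(g^B).
\end{equation}

\noindent \emph{Step 3: application to the estimator.} Let $h:\mathbb{R}\to\mathbb{R}$ be a Borel function with finitely many values. For $\theta>0$ small enough, \eqref{eq:nnu} holds at $y_k=x_k+\theta h(u_k)$, $k\in U$, for every $u\in\mathbb{R}^N$. Thus
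\[
 \theta^2\sum_{k,l\in U}\Omega_{kl}\,h(u_k)h(u_l)=\sum_{|S|=n}P(S)\,v\big[S,\{x_k+\theta h(u_k)\}_{k\in S}\big].
\]
Each term on the right is a non-negative function of $n$ coordinates of $u$. It is bounded and Borel whatever $v$ is, because $h$ has finitely many values. Applying $\Lambda$ and using \eqref{eq:local} on both sides, we obtain
\[
 \sum_{k,l\in U}\Omega_{kl}\,\mathbb{E}\big\{h(g_k^{\{k,l\}})\,h(g_l^{\{k,l\}})\big\}\geq 0.
\]
Let $h$ tend pointwise to the identity, with $|h(t)|\leq|t|$. By dominated convergence, $\mathrm{tr}(\Omega\Gamma)\geq 0$. As $\Omega x=0$, this reads $\mathrm{tr}(\Omega G)+\varepsilon\,\mathrm{tr}(\Omega)\geq 0$. Letting $\varepsilon\to 0$ gives $\mathrm{tr}(\Omega G)\geq 0$. \\

\noindent \emph{Step 4: computation of the trace.} If $w$ is the indicator vector of a set which meets $A$ in $j$ units, then $w^\top Gw=-j(j-n+1)/(n-1)$. By \eqref{eq:var},
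\[
 (n-1)X^2\,\mathrm{tr}(\Omega G)=|A|(|A|-n+1)-\binom{N-1}{n-1}^{-1}\sum_{|S|=n}J(J-n+1)\frac{X}{x(S)}.
\]
Since $\binom{N}{n}/\binom{N-1}{n-1}=N/n$, this proves \eqref{eq:nec}. For $A=U$, it reduces to $E_{SI}\{X/x(S)\}\leq N-n+1$, which is \eqref{eq:harm}. \qed

\subsection{Proof of Theorem \ref{theo2}}

\noindent We take $x_{\min}=1$ and put $\xi_k=x_k-1\geq 0$. For a given sample $S$ and $k\in S$, we write
\[
 s=x(S),\qquad t_k=s-x_k,\qquad \eta_k=t_k-(n-1)=\sum_{j\in S-k}\xi_j.
\]
The proof rests on two inequalities between residual sums of squares.

\begin{lem} \label{lem1}
Let $n\geq 3$ and $x_k\geq 1$ for all $k\in S$. Then
\begin{align}
 L(S-j)&\leq (s-1)\,W(S)\quad\textrm{for each } j\in S, \label{eq:up}\\
 \sum_{j\in S}t_j\,L(S-j)&\geq (n-1)(n-2)\,s\,W(S). \label{eq:down}
\end{align}
\end{lem}

\begin{proof}
For \eqref{eq:up}, let $T=S-j$, $c=R_S-R_T$ and $u_k=y_k/x_k-R_T$. We have $\sum_{k\in T}x_ku_k=0$ and $z_{k,S}=x_k(u_k-c)$, so that $z_{j,S}=t_jc$. Therefore
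\[
 W(S)=\sum_{k\in T}\left\{\frac{x_k^2(u_k-c)^2}{s-x_k}+x_kc^2+\frac{2x_ku_kc}{s-1}\right\},
\]
where the third terms sum to zero. Subtracting $L(T)/(s-1)$, with $L(T)=\sum_{k\in T}x_k^2u_k^2$, gives
\[
 W(S)-\frac{L(T)}{s-1}=\sum_{k\in T}\frac{x_k\left\{x_k\xi_k\,u_k^2-2s\xi_k\,u_kc+s(s-1)\,c^2\right\}}{(s-x_k)(s-1)}.
\]
Each quadratic form in braces is non-negative. Indeed, $x_k\leq s$ implies $s\xi_k\leq x_k(s-1)$, and hence $s^2\xi_k^2\leq x_k\xi_k\,s(s-1)$.

For \eqref{eq:down}, write $r_k=z_{k,S}$, and let all indices range over $S$. Since $z_{k,S-j}=r_k+x_kr_j/t_j$,
\[
 t_jL(S-j)=t_j\{L(S)-r_j^2\}+2r_j\Big(\sum_kx_kr_k-x_jr_j\Big)+\frac{r_j^2}{t_j}\sum_{k\neq j}x_k^2.
\]
We sum over $j$, using $\sum_jr_j=0$, $\sum_jt_j=(n-1)s$ and $\sum_{k\neq j}x_k^2=t_j+\sum_{k\neq j}x_k\xi_k$. This gives
\[
 \sum_jt_jL(S-j)=\sum_jr_j^2\Big\{(n-2)s-\xi_j+\frac{1}{t_j}\sum_{k\neq j}x_k\xi_k\Big\}.
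\]
We subtract $(n-1)(n-2)s\sum_jr_j^2/t_j$, use $t_j-(n-1)=\sum_{k\neq j}\xi_k$, and collect the terms in each $\xi_k$. The difference between the two sides of \eqref{eq:down} is then
\[
 \sum_k\xi_k\Big[\{(n-2)s+x_k\}\sum_{j\neq k}\frac{r_j^2}{t_j}-r_k^2\Big].
\]
As $(n-2)s+x_k=\sum_{j\neq k}t_j$ and $r_k=-\sum_{j\neq k}r_j$, each bracket is non-negative by the Cauchy-Schwarz inequality.
\end{proof}

\noindent \emph{Unbiasedness.} By \eqref{eq:design}, the expectation of the correction in \eqref{eq:v1} is a constant multiple of
\[
 \sum_{|T|=n-1}\varphi\{x(T)\}\,L(T)\sum_{k\notin T}\{m(T\cup\{k\})-x_k\}.
\]
Each inner sum is zero, because $\sum_{k\notin T}m(T\cup\{k\})=X-x(T)$. Hence $E(\hat V_1)=E(\hat V_0)=V_n$. \\

\noindent \emph{Non-negativity.} If $m^*\leq n$, Proposition \ref{prop2} applies. Suppose that $m^*>n$, in which case \eqref{eq:suf} forces $n\geq 3$. Put
\[
 \alpha=n(n-2),\qquad \beta=n^2-n-1=\alpha+n-1,\qquad \mu=m^*-1.
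\]
By definition, $\alpha\rho=1-(n-1)/\mu$. Condition \eqref{eq:suf} says that $\rho\max_{k\in U}\xi_k\leq 1$. Since $\mu\leq\max_{k\in U}\xi_k$, it gives $\rho\leq 1/\mu$, and then $\alpha\rho\leq 1-(n-1)\rho$. We have obtained
\begin{equation} \label{eq:rho}
 \rho\,\xi_k\leq 1,\qquad \rho\leq 1/\mu,\qquad \rho\leq 1/\beta.
\end{equation}
Fix $S$ and write $m=m(S)$, so that $1\leq m\leq\mu+1$. The estimate $\hat V_1$ is a positive multiple of
\[
 \Delta=(s-m)\,W(S)+\sum_{k\in S}(m-x_k)\,\varphi(t_k)\,L(S-k).
\]

\noindent \emph{Case $s<m$.} For $k\in S$, we have $0<m-x_k\leq\mu$. By \eqref{eq:rho},
\[
 \frac{m-s}{m-x_k}=1-\frac{t_k}{m-x_k}\leq 1-\frac{t_k}{\mu}=\alpha\rho-\frac{\eta_k}{\mu}\leq\rho(\alpha-\eta_k)=\rho(\beta-t_k).
\]
Since $t_k+1\leq s$, it follows from \eqref{eq:phi} that
\[
 (m-x_k)\,\varphi(t_k)\geq\frac{(m-s)\,t_k}{(n-1)(n-2)\,s}.
\]
Inequality \eqref{eq:down} now gives $\Delta\geq 0$. \\

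\noindent \emph{Case $s\geq m$.} Only the units in $K=\{k\in S: x_k>m,\ \eta_k<\alpha\}$ can give negative terms in $\Delta$. For these units,
\[
 (s-m)\,\xi_k-(x_k-m)(s-1)=(m-1)\,t_k\geq 0.
\]
Together with \eqref{eq:up}, this yields
\[
 \Delta\geq(s-m)\,W(S)\Big\{1-\sum_{k\in K}\xi_k\,\varphi(t_k)\Big\}.
\]
It remains to prove that the last sum is at most $1$.

The function
\[
 \frac{t(\beta-t)}{t+1}=n(n-1)-t-\frac{n(n-1)}{t+1}
\]
decreases for $t\geq n-1$, and equals $(n-1)(n-2)$ at $t=n-1$. Thus $\varphi(t_k)\leq\rho$, and \eqref{eq:rho} settles the case $|K|\leq 1$.

Suppose that $|K|\geq 2$. For distinct $j,k\in K$, we have $\xi_k\leq\eta_j<\alpha$. The numbers $q_k=\xi_k/\alpha$, $k\in K$, therefore lie in $[0,1)$, and
\[
 \beta-t_k=\alpha-\eta_k\leq\alpha\Big(1-\sum_{j\in K-k}q_j\Big)\leq\alpha\prod_{j\in K-k}(1-q_j).
\]
The sum $\sum_{k\in K}q_k\prod_{j\in K-k}(1-q_j)$ is the probability of exactly one success in independent trials, so it is at most $1$. Using $t_k/(t_k+1)\leq 1$ and $\rho\leq 1/\beta$, we conclude that
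\[
 \sum_{k\in K}\xi_k\,\varphi(t_k)\leq\frac{\alpha^2}{\beta(n-1)(n-2)}=\frac{n^3-2n^2}{n^3-2n^2+1}<1.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{theo3}}

\noindent \emph{Existence.} We take $x_{\min}=1$ and check \eqref{eq:suf}. It is immediate if $m^*\leq n$. Otherwise, with $\xi^*=x_{\max}-1$ and $\mu=m^*-1$, it is equivalent to
\begin{equation} \label{eq:suf2}
 \frac{n(n-2)}{\xi^*}+\frac{n-1}{\mu}\geq 1.
\end{equation}
In case (i), we have $X\leq n(N-1)$. The total excess $\Xi=X-N$ then satisfies $\Xi\leq n(n-2)+(n-1)(N-n)$. Since $\xi^*\leq\Xi$ and $\mu\leq\Xi/(N-n)$, we obtain \eqref{eq:suf2}. In case (ii), we have $\mu\leq\xi^*\leq n^2-n-1=n(n-2)+(n-1)$, and \eqref{eq:suf2} holds again. \\

\noindent \emph{One large unit.} Let $x=(1,\ldots,1,\kappa)$ with $\kappa\geq 1$, and apply Theorem \ref{theo1} to $A=\{1,\ldots,N-1\}$. Under SI, we have $J=n$ and $x(S)=n$ with probability $(N-n)/N$, and $J=n-1$ otherwise. Inequality \eqref{eq:nec} becomes
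\[
 (N-n)X/n\leq(N-1)(N-n).
\]
There is therefore no NNU estimator when $X>n(N-1)$, that is, when $\kappa>(n-1)(N-1)$. Choosing $\kappa$ so that $X=N/c_1$ proves the negative part of (i). Choosing $\kappa=C_1/c_1$ and rescaling gives the first bound in \eqref{eq:upper}. Its case $N=n+1$ gives the last statement of the theorem. \\

\noindent \emph{Several large units.} Let $\kappa=C_1/c_1>\mathrm{e}\,n(n+1)$. Draw the sizes independently, equal to $\kappa$ with probability $1/(n+1)$ and to $1$ otherwise. For a fixed $S$, the variables $m(S)$ and $x(S)$ are independent. The first has mean at least $\kappa/(n+1)$, and the second equals $n$ with probability $\{n/(n+1)\}^n>1/\mathrm{e}$. The mean of $m(S)/x(S)$ thus exceeds $\kappa/\{\mathrm{e}\,n(n+1)\}>1$. Averaging over $S$, we see that some $x\in\{1,\kappa\}^N$ violates \eqref{eq:harm}. After rescaling, this gives the second bound in \eqref{eq:upper}. \qed

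\subsection{Proof of Theorem \ref{theo4}}

\noindent The first claim is contained in Proposition \ref{prop2}. By \eqref{eq:design}, the density of $MI(n)$ with respect to SI is $\lambda=Nx(S)/(nX)$. Under (H1b), it lies in $[c_1/C_1,C_1/c_1]$ and $E_{SI}(\lambda-1)^2=O(n^{-1})$. The total variation distance between the two designs tends to zero, so limits in probability and in distribution may be proved under SI.

By (H1b) and (H2), $R$ and $N^{-1}\sum_{k\in U}z_k^4$ are bounded. With (H3b), this gives $\max_kz_k^2/\sum_{k\in U}z_k^2\to 0$. For centred values and $n/N\to f\in(0,1)$, this condition implies the asymptotic normality under SI of the standardized sample total $z(S)=\sum_{k\in S}z_k$ \citep{haj:60}. Put $\sigma^2=N(N-n)S_z^2/(nX^2)$. Since $\hat R-R=Nz(S)/(nX\lambda)$, we obtain
\begin{equation} \label{eq:clt}
 (\hat R-R)/\sigma\longrightarrow_{\mathcal L}\mathcal N(0,1).
\end{equation}

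By (H1b), uniformly in $S$,
\[
 \frac{\hat V_0}{\sigma^2}=\frac{L(S)}{nS_z^2\,\lambda}\,\{1+O(n^{-1})\}.
\]
Let $Q_S=\sum_{k\in S}z_k^2$. The triangle and Cauchy-Schwarz inequalities give
\[
 \left|L(S)^{1/2}-Q_S^{1/2}\right|\leq|\hat R-R|\,C_1\sqrt n\leq\frac{C_1}{c_1}\,Q_S^{1/2}.
\]
The middle term is bounded in probability by \eqref{eq:clt}, and $Q_S/(nS_z^2)\to 1$ in probability by Chebyshev's inequality. Hence $\hat V_0/\sigma^2\to 1$ in probability, which with \eqref{eq:clt} proves the limit in distribution.

The same bounds show that $|\hat V_0|/\sigma^2$ is at most a constant times $Q_S/n$. We have $E_{SI}(Q_S/n)^2\leq N^{-1}\sum_{k\in U}z_k^4$ and $\lambda$ is bounded, so $\hat V_0/\sigma^2$ is uniformly integrable under Midzuno sampling. Therefore $E|\hat V_0/\sigma^2-1|\to 0$. As $E(\hat V_0)=V_n$, it follows that $V_n/\sigma^2\to 1$ and $E|\hat V_0/V_n-1|\to 0$. \qed

\end{document}
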